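\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SNCL}{\mathcal{L}(\blacktriangle)}
\newcommand{\KS}{\mathbf{K}^{\blacktriangle}}
\newcommand{\tri}{\blacktriangle}
\newcommand{\bx}{\blacksquare}
\newcommand{\dm}{\blacklozenge}
\newcommand{\pr}{\rightsquigarrow}
\newcommand{\Cn}{\mathrm{Cn}(\Sigma)}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\pth}[1]{\stackrel{#1}{\Longrightarrow}}
\newcommand{\lr}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\title{Finite Axiomatizability of Logics of Strong Noncontingency}
\author{Claude}
\date{Autonomous unpublished manuscript}

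\begin{document}
\maketitle

\begin{abstract}
The strong noncontingency operator $\tri$ cannot tell a frame from its reflexive closure. Fan axiomatized its logic over several standard frame classes, and a theorem of Gilbert and Venturi covers the canonical logics whose frame classes are closed under reflexive closure. We remove this closure assumption for Horn conditions: over every class of frames defined by finitely many universal Horn sentences, with equality allowed, the logic of $\tri$ has a finite, sound and strongly complete axiomatization. For Euclidean frames we give the axioms explicitly and show that the system suggested by Fan is incomplete. We then determine when the logic is finitely axiomatizable over the frames of $\Diamond^k\Box^lp\to\Box^m\Diamond^np$ with $l,n\geq1$, and over the frames of $\Box^lp\to\Box^mp$. In these two families, either finitely many axioms suffice or every axiomatization needs unboundedly many variables.
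\end{abstract}

\section{Introduction}

On Hintikka's analysis of embedded questions \cite{Hintikka}, to know whether $\phi$ is to know $\phi$ in case it is true and to know $\neg\phi$ in case it is false. Fan \cite{Fan} made this reading into a modal operator $\tri$, called \emph{strong noncontingency}. He gave finite, strongly complete systems for it over all frames, and over the serial, reflexive, transitive and symmetric frames and some combinations, including the symmetric Euclidean frames. For Euclidean frames he proposed a sound system and asked whether it is complete.\footnote{References are to the 2015 version \cite{Fan}. We have not been able to consult the full text of the journal version \cite{Fan19}, and we claim no priority for the Euclidean case taken by itself.}

The classes axiomatized in \cite{Fan} have something in common: adding all loops to a frame keeps it in the class. Gilbert and Venturi \cite{GV}, working with the interdefinable operator of essence, called such classes \emph{robust with respect to reflexivity}. They showed that a canonical modal logic with a robust frame class can simply be translated into the new language. Without robustness the translation need not be sound. Robustness already fails for Euclideanness and for $R^3\subseteq R$.

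This paper goes beyond robust classes. Its first main result (Theorem~\ref{thm.horn}) is the following.
\begin{quote}
\emph{Over any class of frames defined by finitely many universal Horn sentences, the logic of strong noncontingency has a finite, sound and strongly complete axiomatization.}
\end{quote}
The Horn sentences may contain equality, and they need not be modally definable. No inference rule is added to those of the minimal system. We describe the axioms by a uniform recipe and prove that finitely many of them suffice, although the proof gives no bound on how many.

One might hope for the same conclusion whenever the class is defined by a Sahlqvist formula. Our second main result (Theorem~\ref{thm.ls}) shows that it fails for most Lemmon--Scott formulas $\Diamond^k\Box^lp\to\Box^m\Diamond^np$. By symmetry we may take $k\leq m$.
\begin{quote}
\emph{Let $k\leq m$, and suppose that $l,n\geq1$ or $k=n=0$. The logic of strong noncontingency over the frames of this formula is finitely axiomatizable iff $l+n\leq1$, or $k=0$ and $m\leq l+1$, or $k=m=1$. Otherwise it cannot be axiomatized with any bounded number of variables.}
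\end{quote}
For instance, $R^4\subseteq R$ and $R^4\subseteq R^3$ give finitely axiomatizable logics, whereas $R^4\subseteq R^2$ does not.

Section~\ref{sec.lang} fixes the language and recalls the minimal system. Section~\ref{sec.horn} treats Horn classes, and Section~\ref{sec.euc} works out the Euclidean case. Section~\ref{sec.ls} proves the classification. We discuss earlier work in Section~\ref{sec.related} and open problems in Section~\ref{sec.conclu}.

\section{Language and Semantics}\label{sec.lang}

\begin{definition}[Language and semantics]
The language $\SNCL$ is generated from a countably infinite set of variables by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\tri\phi.$$
In a Kripke model $\M=\lr{S,R,V}$, the formula $\tri\phi$ is true at $s$ iff every $t$ with $sRt$ gives $\phi$ the same truth value as $s$ does. We abbreviate $\phi\land\tri\phi$ by $\bx\phi$, and $\neg\bx\neg\phi$ by $\dm\phi$.
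\end{definition}

Let $R^=$ be the reflexive closure of $R$. We write $s\pr t$, and speak of a \emph{proper step}, if $sRt$ and $s\neq t$. A \emph{proper walk} is a sequence of consecutive proper steps. It may visit a point more than once, and its length is the number of steps. The following is immediate.

\begin{fact}\label{fact.bis}
$\bx$ is the necessity operator of $R^=$, and $\tri\phi\leftrightarrow\bx\phi\lor\bx\neg\phi$ is valid. Hence $\SNCL$-formulas are invariant under ordinary bisimulations between the reflexive closures of models.
\end{fact}

\begin{definition}[Systems]
The system $\KS$ of \cite{Fan} has as axioms the tautologies and
$$\tri\top,\qquad \tri\neg p\leftrightarrow\tri p,\qquad \tri p\land\tri q\to\tri(p\land q).$$
Its rules are modus ponens, uniform substitution, and: from $\phi\to\psi$ infer $\tri\phi\land\phi\to\tri\psi$. Adding a set $\Phi$ of axioms gives the system $\KS+\Phi$.

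A system is \emph{complete} for a class $\CC$ of frames if it proves all formulas valid on $\CC$. It is \emph{strongly complete} if every set of formulas with no refutable finite conjunction is satisfiable on a frame in $\CC$. The logic of $\CC$ is \emph{finitely axiomatizable} if $\KS+\Phi$ is sound and complete for $\CC$ for some finite $\Phi$.
\end{definition}

The rules preserve validity on each frame. The \emph{canonical model} $\M^c=\lr{S^c,R^c,V^c}$ of a consistent system $\KS+\Phi$ consists of its maximal consistent sets, with the usual valuation and with $sR^ct$ iff $\{\phi\mid\bx\phi\in s\}\subseteq t$. We use the following results of \cite[Section 6]{Fan}. The Truth Lemma is proved there for $\KS$, by an argument that is unaffected by extra axioms.

\begin{fact}\label{fact.can}
$\KS$ is sound and strongly complete for the class of all frames. In the canonical model of any consistent $\KS+\Phi$, the relation $R^c$ is reflexive, and $\M^c,s\vDash\phi$ iff $\phi\in s$.
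\end{fact}

The next proposition is, in substance, a special case of the results of Gilbert and Venturi \cite[Sections 4 and 5]{GV}.

\begin{proposition}\label{prop.robust}
Let $\CC$ be the class of frames of a Sahlqvist formula $\alpha$, and suppose that $\CC$ is closed under reflexive closure. Let $\alpha'$ result from $\alpha$ by replacing $\Box$ with $\bx$. Then $\KS+\alpha'$ is sound and strongly complete for $\CC$.
\end{proposition}

\begin{proof}
Soundness follows from Fact~\ref{fact.bis}. By the completeness of $\KS$, the operator $\bx$ is normal in $\KS+\alpha'$, and $\tri$ is provably definable from it. So $\M^c$ is, up to isomorphism, the usual canonical model of a normal logic containing $\alpha$. Sahlqvist formulas are canonical \cite{BRV}, so its frame lies in $\CC$.
\end{proof}

\section{Axiomatization: Horn classes}\label{sec.horn}

A \emph{universal Horn sentence} has the form $\forall\bar x(\alpha_1\land\dots\land\alpha_r\to\beta)$, where $r\geq0$, each $\alpha_i$ is an atom $xRy$ or $x\doteq y$, and $\beta$ is an atom or $\bot$. Throughout this section $\Sigma$ is a finite set of such sentences.

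\subsection{Axiomatic system and soundness}

Trees are rooted, and their edges point away from the root.

\begin{definition}[Tree clause]
A \emph{tree clause} is a pair $\tau=(T,\beta)$, where $T$ is a finite tree and the \emph{head} $\beta$ is $\bot$, $yRz$ or $y\doteq z$, for nodes $y,z$ of $T$. We identify $\tau$ with the Horn sentence whose premises are the edges of $T$ and whose conclusion is $\beta$. Let $\Cn$ be the set of tree clauses that follow from $\Sigma$.

A map from $T$ to a frame $\F$ is \emph{proper} if it sends edges to proper steps. A \emph{violation} of $\tau$ is a proper map under which $\beta$ is false when $R$ is read as $R^=$. If there is none, $\F$ \emph{respects} $\tau$.
\end{definition}

A frame that satisfies $\tau$ respects it. The point of the weaker notion is that $\SNCL$ can express it, since a step is proper whenever some variable changes its value along it.

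\begin{definition}[Tree axiom]
Given $\tau=(T,\beta)$, take a variable $q$ and a variable $p_w$ for each node $w$ other than the root. Working up from the leaves, put
$$\chi_v=\lambda_v\land\bigwedge_{w\text{ a child of }v}\bigl(p_w\land\dm(\neg p_w\land\chi_w)\bigr).$$
Here $\lambda_v$ is the conjunction of the labels of $v$, assigned as follows. If $\beta$ is $yRz$, label $y$ with $\bx q$ and $z$ with $\neg q$. If $\beta$ is $y\doteq z$, label $y$ with $q$ and $z$ with $\neg q$. There are no other labels. The axiom $A_\tau$ is $\neg\chi_r$, where $r$ is the root.
\end{definition}

\begin{proposition}[Soundness]\label{prop.sound}
If $\F$ respects $\tau$, then $\F\vDash A_\tau$. In particular, for $\tau\in\Cn$ the axiom $A_\tau$ is valid on all frames satisfying $\Sigma$.
\end{proposition}

\begin{proof}
If $\chi_r$ is true somewhere, then choosing witnesses for the diamonds gives a map $f$ with $\chi_v$ true at $f(v)$ for all $v$. The variables $p_w$ make $f$ proper, and the labels make it a violation.
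\end{proof}

\subsection{Canonical model and Horn closure}

\begin{lemma}\label{lem.canon}
If $A_\tau$ is a theorem of a consistent system $\KS+\Phi$, then the canonical frame of that system respects $\tau$.
\end{lemma}

\begin{proof}
Let $f$ be a violation. For each edge $(v,w)$, substitute for $p_w$ a formula in $f(v)\setminus f(w)$. If the head is $yRz$, substitute for $q$ some $\psi\notin f(z)$ with $\bx\psi\in f(y)$. If it is $y\doteq z$, substitute some $\psi\in f(y)\setminus f(z)$. By Fact~\ref{fact.can} and induction from the leaves, the resulting instance of $\chi_v$ is true at $f(v)$. So an instance of $A_\tau$ is false at $f(r)$, a contradiction.
\end{proof}

For a directed graph $X$, write $X\Vdash\beta$ if $\beta$ follows from $\Sigma$ together with the edges of $X$, where vertices are treated as constants. Thus $(T,\beta)\in\Cn$ iff $T\Vdash\beta$. We need three standard properties of this relation.
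\begin{itemize}
\item[(H1)] If $X\Vdash\beta$, then $X_0\Vdash\beta$ for some finite subgraph $X_0$.
\item[(H2)] Suppose that $X\Vdash\beta$, and that $g:X\to X'$ is such that $X'\Vdash g(u)Rg(v)$ for every edge $(u,v)$ of $X$. Then $X'\Vdash g(\beta)$.
\item[(H3)] Suppose that $X\nVdash\bot$. Identify $u$ and $v$ when $X\Vdash u\doteq v$, and relate them when $X\Vdash uRv$. The resulting frame $X^*$ satisfies $\Sigma$.
\end{itemize}

\begin{lemma}\label{lem.unravel}
If $\F$ respects every clause in $\Cn$, then every set of formulas satisfiable on $\F$ is satisfiable on a frame satisfying $\Sigma$.
\end{lemma}

\begin{proof}
Let the set be true at $s$. Let $U$ be the tree of finite proper walks from $s$, and let $h$ send each walk to its last point. If $U\Vdash\beta$, then $(T,\beta)\in\Cn$ for some finite subtree $T$, and the proper map $h$ does not violate this clause. Hence $U\nVdash\bot$, and $h$ induces a map from $U^*$ to $\F$ that sends edges into $R^=$. Every proper step from $h(u)$ is the image of an edge leaving $u$. So this map is a bounded morphism between the reflexive closures. Pull the valuation back along it and apply Fact~\ref{fact.bis}.
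\end{proof}

It follows that the infinite set $\{A_\tau\mid\tau\in\Cn\}$ axiomatizes the logic. The real task is to reduce it to a finite set. One cannot just follow the derivation of a large clause inside a frame, one small clause at a time. An intermediate edge may be mapped to a loop, and respecting a clause says nothing about premises that are loops.

\subsection{A finite basis}

Consider a clause whose head is $yRz$ or $y\doteq z$, and let $x$ be the deepest common ancestor of $y$ and $z$, possibly one of them. The path from the root to $x$ is the \emph{stem}, and the paths from $x$ to $y$ and to $z$ are the first and second \emph{leg}. These three \emph{segments} form the \emph{spine}. The triple $(d,k,m)$ of their lengths is the \emph{shape} of the clause.

The \emph{height} $\hgt(s)$ of a point in a frame or tree is the supremum of the lengths of the proper walks from it, and $\hgt(T)$ is the height of the root of $T$. Proper maps do not decrease heights. Conversely:
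\begin{itemize}
\item[(S)] A proper map $g$ on the spine with $\hgt(g(v))\geq\hgt(v)$ for all spine nodes $v$ extends to a proper map on the whole tree.
\end{itemize}
Indeed, the subtrees that leave the spine at $v$ can be sent, level by level, along a long enough walk from $g(v)$.

\begin{definition}[Bad sequence]
A \emph{bad sequence} consists of clauses $\tau_n=(T_n,\beta_n)\in\Cn$, frames $\F_n$, and violations $f_n$ of $\tau_n$ in $\F_n$, for $n\geq1$, such that each fixed member of $\Cn$ is respected by $\F_n$ for all large $n$. It is \emph{growing} if the heads are all relational atoms or all equalities, and the shapes $(d_n,k_n,m_n)$ satisfy $d_n+k_n+m_n\to\infty$.
\end{definition}

We shall show that there is no bad sequence. A subsequence of a bad sequence is bad, and we renumber subsequences without comment. We may therefore assume that finitely many given members of $\Cn$ are respected by every $\F_n$. We may also assume that finitely many given natural-number parameters are nondecreasing in $n$. To reach a contradiction, it is enough to find a subsequence in which $\tau_1$ is violated in $\F_n$ for all large $n$.

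The argument depends on what $\Sigma$ does to a line. Regard $\mathbb{Z}$ as the graph with edges $(i,i+1)$, and put
$$J=\{j\in\mathbb{Z}\mid\mathbb{Z}\Vdash0Rj\}.$$
Then $1\in J$, and $\mathbb{Z}\Vdash iR(i+j)$ for all $i\in\mathbb{Z}$ and $j\in J$.

\begin{fact}\label{fact.shape}
If $\Cn$ contains a clause of shape $(d,k,m)$ with a relational head, then $m-kj\in J$ and $mj-k\in J$ for all $j\in J$. If it contains one of shape $(d,k,m)$ with an equality head, then it contains one of shape $(d,k,m+1)$ with a relational head.
\end{fact}

\begin{proof}
For the first claim, map the tree to $\mathbb{Z}$ so that the edges of one leg advance by $j$ and all other edges by $1$, and use (H2). For the second, give $z$ a new child $z'$ and take the head $yRz'$.
\end{proof}

\begin{lemma}\label{lem.forward}
If $J$ has an element greater than $1$, there is no growing bad sequence.
\end{lemma}

\begin{proof}
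Let $1+\delta\in J$ with $\delta\geq1$, and put $r=1+2\delta$. Apply (H2) to the map that fixes each $i\leq0$ and sends each $i>0$ to $i+\delta$. This gives $r\in J$. Choose $c\geq r$ such that both $0R(1+\delta)$ and $0Rr$ are derivable from the interval $[-c,c]$. We may assume that every $\F_n$ respects these two tree clauses. Put $M=2c+2\delta+2$.

\medskip
\emph{Claim. In $\F_n$, every proper walk $s_0,\dots,s_L$ with $L\geq M$ has a subsequence that is a proper walk of length $L-2\delta$ with the same endpoints.}

For $c\leq i\leq L-c$ we have $s_iR^=s_{i+\delta+1}$ and $s_iR^=s_{i+r}$. If $s_i\neq s_{i+r}$ for one such $i$, jump from $s_i$ to $s_{i+r}$. Otherwise $s_i=s_{i+r}$ for all such $i$. Then $s_{c+2\delta+2}=s_{c+1}\neq s_c$, so $s_i\neq s_{i+\delta+1}$ for $i=c$ or for $i=c+\delta+1$. The same two points occur again at positions $i+r$ and $i+r+\delta+1$. The two jumps do not overlap, and each saves $\delta$ steps. This proves the claim.

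\medskip
Pass to a subsequence in which each of the three segments is of one of the following kinds.
\begin{enumerate}
\item Its length is constant, and the height in $T_n$ of each of its nodes is nondecreasing in $n$.
\item Its lengths $L_n$ are at least $M$, strictly increasing, and congruent modulo $2\delta$. For each $j\leq M$, the height in $T_n$ of the node at distance $j$ from its end is nondecreasing in $n$.
\end{enumerate}
For a segment of the second kind, keep the first $L_1-M$ steps of its image under $f_n$, and use the claim repeatedly to shorten the rest to length $M$. Endpoints are retained, so we obtain a proper map from the spine of $T_1$ to $\F_n$ that agrees with $f_n$ on $y$ and $z$.

We check the heights required in (S). For segments of the first kind they are clear. In a segment of the second kind, the points of the initial part have height at least $L_n-L_1$, which exceeds $\hgt(T_1)$ for large $n$. The point now at distance $j\leq M$ from the end was originally at distance at least $j$ from the end. Its height is thus at least that of the point originally at distance $j$, which is sufficient by the choice of the subsequence. Hence $\tau_1$ is violated in $\F_n$ for all large $n$.
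\end{proof}

\begin{lemma}\label{lem.backward}
If $\max J=1$ and $J\neq\{1\}$, there is no growing bad sequence.
\end{lemma}

\begin{proof}
Take $j\leq0$ in $J$, and consider a clause in $\Cn$ of shape $(d,k,m)$ with a relational head. We use Fact~\ref{fact.shape}. If $k=0$, then $m\leq1$, and the clause cannot be violated. If $k\geq1$, then $j'=mj-k$ is a negative member of $J$, and $m+k\leq m-kj'\leq1$. So $(k,m)=(1,0)$ and $j'=-1$. It also follows that clauses with equality heads have $k=m=0$ and cannot be violated.

In a growing bad sequence, therefore, $\tau_n$ has a relational head and shape $(d_n,1,0)$, and $-1\in J$. Choose $c\geq1$ such that $0R(-1)$ is derivable from $[-c,c]$, and assume that every $\F_n$ respects this clause. Arrange that the $d_n$ are increasing and at least $2c$, and that the heights of $y$ and of each of the last $c+1$ stem nodes are nondecreasing in $n$.

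The image of the stem node at distance $c$ from the end of the stem has a proper step back to the image of its parent. It thus has infinite height, and so do the images of all earlier stem nodes. Discard the first $d_n-d_1$ steps of the stem. By (S), what remains extends to a violation of $\tau_1$.
\end{proof}

In the remaining case no walk can be shortened on its own. Instead we shorten two walks at once.

\begin{lemma}\label{lem.graded}
If $J=\{1\}$, there is no growing bad sequence.
\end{lemma}

\begin{proof}
Here $\mathbb{Z}\nVdash\bot$. Every tree maps to $\mathbb{Z}$ by depth, so no tree derives $\bot$. By Fact~\ref{fact.shape}, clauses in $\Cn$ have $m=k+1$ if the head is relational, and $m=k$ if it is an equality. Call such a clause \emph{trivial} if $k=0$. Its head is then an edge of the tree or an identity $y\doteq y$, so it cannot be violated.

Suppose that a growing bad sequence is given. Its clauses are nontrivial. Let $e$ be the least stem length of a nontrivial clause in $\Cn$. Let $D_n=d_n+k_n$ be the depth of $y$ in $T_n$, so that $D_n\to\infty$.

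\medskip
\emph{Step 1. We may assume that $T_n$ has just one node at depth $e$.}

Let $N$ bound the number of variables in each sentence of $\Sigma$, and assume that $D_n\geq e+N$. Each subtree hanging off the spine retracts onto its longest branch. By (H2), we may therefore assume that these subtrees are paths. Write $T$ for $T_n$, and obtain $T^-$ by deleting the paths attached to stem nodes of depth less than $e$. It suffices to show that $T^-\Vdash\beta_n$, since $f_n$ restricts to a violation of $(T^-,\beta_n)$.

Let $C=(T^-)^*$, and let $C'$ be $C$ with the deleted paths attached again and no further edges. There are natural homomorphisms $T\to C'\to T^*$. We show that $C'\vDash\Sigma$. Let $g$ be an assignment in $C'$ satisfying the premises of a sentence of $\Sigma$. The conclusion then holds in $T^*$. So it is an atom, about nodes $u$ and $v$ say, which is derivable from $T$.

Suppose first that $u$ or $v$ lies on a deleted path. If both lie on the same deleted path, comparing depths shows that the atom is an edge or an identity. Otherwise their deepest common ancestor has depth less than $e$, and the same follows from the minimality of $e$. In both cases the atom holds in $C'$.

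Suppose next that both lie in $C$. The values of $g$ on the deleted paths form maximal runs of consecutive nodes, each with at most $N$ nodes. If a run starts at a child of a stem node, move it onto the part of the spine immediately below that stem node. Move every other run onto any path in the spine. There is room for this because $D_n\geq e+N$. The modified assignment satisfies the premises in $C$ and leaves $u$ and $v$ fixed. So the conclusion holds in $C$.

Thus $C'\vDash\Sigma$. It follows that $\beta_n$ holds in $C'$, and hence in $C$, as required.

\medskip
\emph{Step 2. Edges between the legs.}

Let $Y$ be the tree consisting of a stem of length $e$, ending at $y_0=z_0$, and two infinite legs $y_0,y_1,\dots$ and $z_0,z_1,\dots$. Mapping a nontrivial clause with stem length $e$ into $Y$, spine to spine, gives $Y\Vdash y_KRz_{K+1}$ for some $K\geq1$.

Now move each node of the stem and of the first leg one step down that branch. Send $z_i$ to $y_{i+1}$ if $i<K$, and to $z_{i+1}$ if $i\geq K$. By (H2), $Y\Vdash y_{K+1}Rz_{K+2}$. By induction, $Y\Vdash y_iRz_{i+1}$ for all $i\geq K$. In particular we may take $K\geq2$.

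A \emph{fork} in a frame consists of a proper walk of length at least $e$, its stem, and two proper walks $y_0,y_1,\dots$ and $z_0,z_1,\dots$ from the end of the stem, its legs. By (H1) and symmetry, there are $b>K$ and $c\geq K+2b+2$ for which we may assume the following of all forks in all $\F_n$:
\begin{itemize}
\item[(F1)] If both legs have length at least $b$, then $y_KR^=z_{K+1}$.
\item[(F2)] If both legs have length at least $c$, then $y_iR^=z_{i+1}$ and $z_iR^=y_{i+1}$ for $K\leq i\leq K+2b+1$.
\end{itemize}

\emph{Step 3. In $\F_n$, if $s$ ends a proper walk of length $e$, $s\pr t$ and $\hgt(t)\geq c$, then $\hgt(t)\geq\hgt(s)-1$.}

Suppose not. Then $\hgt(t)$ is finite, and there is a proper walk $s=z_0,\dots,z_h$ with $h-1>\hgt(t)$. Take also a proper walk $y_0,\dots,y_c$ with $y_0=s$ and $y_1=t$. If $y_i\neq z_{i+1}$ for some $i$ in the range of (F2), then $y_1,\dots,y_i,z_{i+1},\dots,z_h$ is a proper walk of length $h-1$ from $t$, which is impossible. Hence $y_i=z_{i+1}R^=y_{i+2}$ for $K\leq i\leq K+2b$.

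Since $\hgt(t)$ is finite, $y_1,\dots,y_c$ are distinct. Therefore
$$y_K,y_{K+2},\dots,y_{K+2b}\qquad\text{and}\qquad y_K,y_{K+1},\dots,y_{K+b}$$
are the legs of a fork, and (F1) gives $y_{3K}R^=y_{2K+1}$. As $2K+1<3K$, a cycle of proper steps is reachable from $t$. This contradicts the finiteness of $\hgt(t)$.

\medskip
\emph{Step 4. In $\F_n$, a fork with legs of length at least $c$ can be replaced by a fork with both legs shorter by $2$ and a stem at least as long, retaining the final parts of the legs from $y_{K+2}$ and $z_{K+2}$ onwards.}

Suppose that $y_i\neq z_{i+1}$ for some $i\in\{K,K+1\}$. Extend the stem to $y_2$, and use the legs $y_2,y_3,\dots$ and $y_2,\dots,y_i,z_{i+1},z_{i+2},\dots$. Proceed symmetrically if $z_i\neq y_{i+1}$ for such an $i$. Otherwise $y_K=z_{K+1}=y_{K+2}$ and $z_K=y_{K+1}=z_{K+2}$, and we cut a cycle of length $2$ out of each leg.

\medskip
\emph{Step 5. Conclusion.}

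Assume that $D_n\geq e+c$, and put $E_n=\hgt(T_n)-D_n\geq0$. Call a spine node of $T_n$ a \emph{border} node if it has depth $D_n-c$, and \emph{low} if it is deeper. By Step 1, the node at depth $e$ has height $\hgt(T_n)-e$. Every spine node of depth at most $D_n-c$ has height at least $c$. We can thus apply Step 3 repeatedly down the spine, and obtain
\begin{equation}\label{eq.border}
\hgt(f_n(v))\geq E_n+c\quad\text{for every border node }v.
\end{equation}

Pass to a subsequence in which $d_n$ and $E_n$ are nondecreasing, and $k_n$ is either constant, or increasing, of constant parity and at least $2c$. The border and low nodes then form the same configuration for all $n$. Arrange also that the heights of corresponding low nodes are nondecreasing in $n$.

The image of the spine of $T_n$ is a fork. Apply Step 4 to it $(k_n-k_1)/2$ times, and then discard an initial part of the stem so that $d_1$ steps remain. Since $c\geq K+2$, the images of the border and low nodes are retained. We get a proper map $g$ on the spine of $T_1$ that agrees with $f_n$ on corresponding border and low nodes, and in particular on $y$ and $z$.

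The low nodes satisfy the height condition of (S). If a spine node $v$ of $T_1$ has depth $i\leq D_1-c$, then (\ref{eq.border}) gives
$$\hgt(g(v))\geq(D_1-c-i)+(E_n+c)\geq\hgt(T_1)-i\geq\hgt(v).$$
So $\tau_1$ is violated in every $\F_n$, a contradiction.
\end{proof}

\begin{proposition}[Finite basis]\label{prop.basis}
There is a finite $\Delta\subseteq\Cn$ such that every frame respecting all clauses in $\Delta$ respects all clauses in $\Cn$.
\end{proposition}

\begin{proof}
Suppose not. Enumerate $\Cn$ up to isomorphism, and choose $\F_n$ respecting the first $n$ clauses but violating some $\tau_n\in\Cn$. This gives a bad sequence, and we may assume that its heads are all of one kind.

If they are $\bot$, make $\hgt(T_n)$ nondecreasing. Then $T_1$ maps properly into every $\F_n$, a contradiction. If they are atoms and some shape occurs infinitely often, keep only that shape and make the height of each spine node nondecreasing. By (S), $\tau_1$ is then violated in every $\F_n$, again a contradiction. So the sequence is growing, contrary to Lemmas~\ref{lem.forward}--\ref{lem.graded}.
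\end{proof}

\begin{theorem}[Completeness for Horn classes]\label{thm.horn}
For every finite set $\Sigma$ of universal Horn sentences there is a finite $\Delta\subseteq\Cn$ such that $\KS+\{A_\tau\mid\tau\in\Delta\}$ is sound and strongly complete for the class of frames satisfying $\Sigma$.
\end{theorem}

\begin{proof}
Take $\Delta$ from Proposition~\ref{prop.basis}. Soundness follows from Proposition~\ref{prop.sound}. Every consistent set is satisfied in the canonical model. The canonical frame respects $\Delta$ by Lemma~\ref{lem.canon}, and hence respects $\Cn$. Now apply Lemma~\ref{lem.unravel}.
\end{proof}

\section{Axiomatization: Euclidean frames}\label{sec.euc}

Theorem~\ref{thm.horn} applies to Euclidean frames. In this case two short axioms suffice:
\[
\begin{array}{ll}
\tri5'& p\land\neg\tri p\to\tri(p\land\tri p),\\
\tri\mathtt{E}& q\to\bx\bigl(q\lor(p\to\bx\dm p)\bigr).
\end{array}
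\]
Fan \cite[Section 7]{Fan} showed that $\tri5'$ is valid on Euclidean frames, and asked whether $\KS+\tri5'$ is strongly complete for them.

\begin{proposition}\label{prop.incomplete}
$\tri\mathtt{E}$ is valid on Euclidean frames but is not provable in $\KS+\tri5'$.
\end{proposition}

\begin{proof}
In a Euclidean frame, $sRt$ implies $tRt$, and then $tRu$ implies $uRt$. So $p\to\bx\dm p$ holds at every successor of every point, which gives validity.

Consider the frame on $\{0,1,2\}$ with edges $(0,1)$ and $(1,2)$. If $p\land\neg\tri p$ holds at a point, then $p\land\tri p$ is false both there and at its only successor. So the frame validates $\tri5'$. But $\tri\mathtt{E}$ fails at $0$ when $V(q)=\{0\}$ and $V(p)=\{1\}$.
\end{proof}

\begin{theorem}[Completeness for Euclidean frames]
$\KS+\{\tri5',\tri\mathtt{E}\}$ is sound and strongly complete for the Euclidean frames, and also for the serial Euclidean frames.
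\end{theorem}

\begin{proof}
Soundness has been established. The canonical frame has two properties.

(i) \emph{If $s\pr t$ and $tR^cu$, then $uR^ct$.} Substitute for $q$ in $\tri\mathtt{E}$ a formula in $s\setminus t$. Then $\bx\dm\phi$ holds at $t$ for every $\phi\in t$. So $\dm\phi$ holds at $u$ for every $\phi\in t$, which means that $uR^ct$.

(ii) \emph{If $sR^ct$ and $s\pr u$, then $tR^cu$.} Otherwise choose $\chi\notin u$ with $\bx\chi\in t$, choose $\psi\in s\setminus u$, and put $\phi=\chi\lor\psi$. Then $\phi\land\neg\tri\phi$ holds at $s$, and so does $\tri\bx\phi$, by $\tri5'$. But $\bx\phi$ is false at $s$ and true at $t$.

Fix $s\in S^c$, and let $D$ be the set of endpoints of proper walks of positive length from $s$. If $D$ is empty, $s$ generates a single reflexive point and we are done. Otherwise, $D$ is closed under $R^c$, and $R^c$ is symmetric on $D$ by (i). Then (ii) makes it transitive on $D$. Also by (ii), the proper successors of $s$ are all related to one another. Hence $R^c$ is universal on $D$. Take the submodel on $\{s\}\cup D$, and delete the loop at $s$ if $s\notin D$. The frame is serial and Euclidean, and truth at $s$ is unchanged by Fact~\ref{fact.bis}.
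\end{proof}

\section{Axiomatization: Lemmon--Scott classes}\label{sec.ls}

Fix $k,l,m,n\geq0$. A pair $(y,z)$ in a frame is a \emph{span} if $xR^ky$ and $xR^mz$ for some $x$. A \emph{join} of $(y,z)$ consists of an $R$-walk of length $l$ from $y$ and an $R$-walk of length $n$ from $z$ with a common endpoint, the \emph{apex}. A \emph{weak join} is a join with respect to $R^=$. The frames of $\Diamond^k\Box^lp\to\Box^m\Diamond^np$ are those in which every span has a join. We call this class $\CC(k,l,m,n)$, or just $\CC$. It is equal to $\CC(m,n,k,l)$.

\subsection{Obstructions}

\begin{definition}[Obstruction]
A frame $\G$ is an \emph{$N$-obstruction} for $\CC$ if it refutes some formula valid on $\CC$, but validates all such formulas that have at most $N$ variables.
\end{definition}

If there is an $N$-obstruction, then no system $\KS+\Phi$ in which each member of $\Phi$ has at most $N$ variables is sound and complete for $\CC$. For if the system is sound, all of its theorems are valid on $\G$. To prove that our frames refute some formula valid on $\CC$, we use the following lemma.

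\begin{lemma}[Lifting]\label{lem.lift}
Suppose that $\G$ validates every formula valid on $\CC$. Let $H$ be a finite set of points of $\G$, and let $r\in H$. Then there are $\F\in\CC$ and a partial map $f$ from $\F$ to $H$, with $r$ in its range, such that:
\begin{itemize}
\item[(L1)] If $f(s)=v$ and $v\pr w\in H$, then $f(t)=w$ for some successor $t$ of $s$.
\item[(L2)] If $f(s)=v$, $f(t)=w$ and all weak joins of $(v,w)$ lie in $H$, then $f$ is defined on every join of $(s,t)$ and maps it to a weak join of $(v,w)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $v\in H$, let $p_v$ be true exactly at $v$, and let $q_v$ be true exactly at the points reachable from $v$ in at most $l$ steps. The set of formulas true at $r$ is finitely satisfiable in $\CC$. As $\CC$ is elementary, the whole set is satisfied at a point of a model on some $\F\in\CC$, and we may assume that this point generates the model. If $\phi$ is true throughout the model on $\G$, then all $\bx^i\phi$ hold at $r$, so $\phi$ is true throughout the model on $\F$. Put $f(s)=v$ iff $p_v$ is true at $s$. The formulas $\neg(p_v\land p_w)$ for $v\neq w$, and $p_v\to\dm p_w$ for $v\pr w$, show that $f$ is a partial map satisfying (L1).

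For (L2), let $s_0,\dots,s_l$ and $t_0,\dots,t_n$ be a join of $(s,t)$. Let $\alpha_i$ be the conjunction of the literals in our finitely many variables that are true at $s_i$. The formula $\alpha_0\land\dm(\alpha_1\land\dots\land\dm\alpha_l)$ is true somewhere in $\F$, and hence somewhere in $\G$. This gives an $R^=$-walk $v=v_0,\dots,v_l$ in which $v_i$ and $s_i$ satisfy the same literals. In the same way we get a walk $w=w_0,\dots,w_n$ matching $t_0,\dots,t_n$.

Now $v_l$ and $w_n$ satisfy the same literals, so $q_v$ holds at $w_n$. Thus $w_n$ is the apex of a weak join of $(v,w)$ and lies in $H$. It is therefore named by a variable, and $v_l=w_n$. The two walks form a weak join, so they lie in $H$. Hence $f(s_i)=v_i$ and $f(t_i)=w_i$.
\end{proof}

We say that $s$ lies \emph{over} $f(s)$. By (L1), proper walks in $H$ can be lifted to $\F$. By (L2), no span of $\F$ lies over a pair without a weak join.

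A \emph{pattern} is an acyclic directed graph with a finite subgraph called its \emph{core}. Some core vertices are declared \emph{indexed}, and one edge between indexed vertices is declared \emph{crossed}. Given $N$, the pattern determines a frame $\G$ as follows. Each indexed vertex $v$ is replaced by copies $v_i$ for $1\leq i\leq2^N+1$, and every other vertex is its own only copy. An edge $(u,v)$ of the pattern gives
\begin{itemize}
\item the edges $(u_i,v_j)$ for all $i\neq j$, if it is crossed;
\item the edges $(u_i,v_i)$, if both ends are indexed and it is not crossed;
\item edges from all copies of $u$ to all copies of $v$, in the remaining cases.
\end{itemize}
We always take $H$ to be the set of copies of core vertices. Weak joins in $\G$ project to weak joins in the pattern. The notation $u\pth{j}v$ stands for a path of length $j$ with new interior vertices; for $j=0$ it means that $u=v$.

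In both constructions below, a frame lying over $\G$ is forced to take a step between two points over the same vertex. This creates a span whose join would need one of the missing edges $(u_i,v_i)$ of the crossed edge. With only $N$ variables, however, two copies of $v$ look alike, and one missing edge can be added unnoticed.

\subsection{Confluence conditions}

\begin{proposition}\label{prop.confluence}
Let $l,n\geq1$ and $k\leq m$. Suppose that either $k\geq1$ and $m\geq2$, or $k=0$ and $m\geq l+2$. Then $\CC(k,l,m,n)$ has an $N$-obstruction for every $N$.
\end{proposition}

\begin{proof}
\emph{The core.} Start with the two paths
$$A:\ r\pth{m}x\pth{k}y\pth{l}u,\qquad\qquad B:\ x\pth{m}z\pth{n}u.$$
Let $a$ be the vertex of $A$ that is $m$ steps before $u$, and let $b$ be the vertex of $B$ just before $u$. Add the paths
$$a\pth{k}a'\pth{l}u,\qquad u\pth{m-2}t,$$
and also
\[
\begin{array}{ll}
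b\pth{k}c\pth{l}w,\qquad t\pth{n}w&\text{if }k\geq1,\\[2pt]
b\pth{l}t\pth{l}w,\qquad t\pth{m-1}e\pth{n}w&\text{if }k=0.
\end{array}
\]
The indexed vertices are $u$, the vertex $c$ if present, and all core vertices reachable from them. The crossed edge is the last edge of the path marked $n$ that ends at $w$.

The pairs in the following list are \emph{protected}. If $l=n$, so are their reverses. For each listed pair we describe its weak joins in the core.
\begin{enumerate}
\item $(y,z)$. The only weak join follows $A$ and $B$ to $u$. Indeed, if $k\geq1$, every common descendant is reached from $y$ through $u$, and a route through $a'$ is longer than $l$. If $k=0$, then $a$ lies before $x=y$, and $z$ is $m>l$ steps along $B$, so $u$ is the only descendant of $z$ within $l$ steps of $y$.
\item $(a',u)$. The apex is $u$, so the second walk stays at $u$. All routes from $a'$ to $u$ or its descendants, except $a'\pth{l}u$ itself, are longer than $l$.
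\item If $k\geq1$: $(c,t)$. The only weak join has apex $w$ and uses the crossed edge.
\item If $k=0$: $(b,t)$. The apex is $t$, so the second walk stays at $t$. The route from $b$ through $u$ to $t$ has length $m-1>l$.
\item If $k=0$: $(t,e)$. As $m-1>l$, the only weak join has apex $w$ and uses the crossed edge.
\end{enumerate}
In each of these weak joins the first walk takes $l$ proper steps.

\medskip
\emph{The pattern.} Extend the core in $\omega$ stages. At each stage, for every unprotected pair $(v,v')$ of vertices already present, add $v\pth{l}o$ and $v'\pth{n}o$, with $o$ new. No new edge enters an old vertex.

We claim that every weak join of a listed pair still lies in the core. It suffices to show that its apex does. Take a counterexample whose apex was added as early as possible, on the paths added for $(v,v')$. Each of its two walks enters these paths from $v$ or from $v'$. If both enter from the same vertex, that vertex is an earlier apex, reached by the first walk in fewer than $l$ steps. By minimality it lies in the core, contradicting the list. Otherwise the apex is $o$, and the two walks spend all their $l+n$ steps on the added paths. Then the listed pair is $(v,v')$, or $l=n$ and it is $(v',v)$. This is impossible, because $(v,v')$ is unprotected.

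Let $\G$ be the frame of this pattern. In $\G$, the pairs $(c_i,t_i)$ if $k\geq1$, and $(t_i,e_i)$ if $k=0$, have no weak join.

\medskip
\emph{$\G$ refutes a formula valid on $\CC$.} Suppose not, and apply Lemma~\ref{lem.lift}. Lift the path from $r$ to $x$, and from there the paths to $y$ and $z$. This gives a span over $(y,z)$. By item 1, a join of it completes lifts of $A$ and $B$ that end at a common point $\bar u$, lying over some $u_i$. Let $\bar a$ and $\bar b$ be the points of these lifts over $a$ and $b$.

We have $\bar aR^m\bar u$. Lifting $a\pth{k}a'$ from $\bar a$ thus gives a span with second member $\bar u$. By item 2 and $n\geq1$, the point $\bar u$ has a successor that again lies over $u_i$. Lift $u_i\pth{m-2}t_i$ from that successor. We reach a point $\bar t$ over $t_i$ with $\bar bR^m\bar t$.

If $k\geq1$, lift $b\pth{k}c_i$ from $\bar b$. This gives a span over $(c_i,t_i)$, a contradiction. If $k=0$, then $(\bar b,\bar t)$ is a span, and by item 4 the point $\bar t$ has a successor over $t_i$. Lifting $t_i\pth{m-1}e_i$ from that successor gives a span over $(t_i,e_i)$, again a contradiction.

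\medskip
\emph{$\G$ validates the $N$-variable formulas valid on $\CC$.} Take a valuation of $N$ variables on $\G$. Two copies of $w$ agree on all of them, say $w_1$ and $w_2$. Form a model on a new frame $\F$ by making these changes, in order.
\begin{itemize}
\item Add the missing copy of the crossed edge with both indices $1$.
\item Give each $u_i$ a twin $u_i^\circ$ with the same valuation and outgoing edges, and with a loop. Redirect to $u_i^\circ$ the edges entering $u_i$ from $A$ and from $a'\pth{l}u$.
\item Add an edge from $b$ to $u_1^\circ$. If $k=0$, add a loop at $t_1$.
\end{itemize}
Relate each point to its original in $\G$, and also $w_1$ to $w_2$. Since $w_1$ and $w_2$ have the same successors, this is a bisimulation between the reflexive closures. It remains to show that $\F\in\CC$. We count $u_i^\circ$ as a copy of $u$. If $m=2$, so that $t=u$, then $t_i$ stands for either twin.

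Every copy of an unprotected pair has a join, by the construction of the pattern. The pair $(y,z)$ has a join with apex $u_1^\circ$, and $(a',u_i^\circ)$ has one with apex $u_i^\circ$. If $k=0$, then $(b,t_1)$ has one with apex $t_1$. The pair $(c_j,t_i)$, or $(t_j,e_i)$ if $k=0$, has one with apex $w_j$ unless $i=j\neq1$. When $l=n$, the reverses of all these pairs have joins too. We show that the remaining pairs are not spans in either order.
\begin{itemize}
\item $(a',u_i)$. The only predecessor of $u_i$ is now $b$. So a walk of length at most $m$ ending at $u_i$ starts on $B$ strictly after $x$, and $a'$ is not reachable from there.
\item $(c_i,t_i)$, where $k\geq1$ and $i\neq1$. The distance from $x$ to $c_i$ exceeds $m$. So the source of a span would lie on $B$ strictly after $x$, say $j\geq0$ steps before $b$. Walks from there to $c_i$ and $t_i$ can only have lengths $j+k$ and $j+m-1$. Their sum differs in parity from $k+m$.
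\item $(b,t_i)$ and $(t_i,e_i)$, where $k=0$ and $i\neq1$. Walks from the first member to the second have length $l$ or $m-1$, never $m$. There are no walks in the other direction.
\end{itemize}
Hence every span of $\F$ has a join.
\end{proof}

\subsection{Reduction principles}

Now let $k=n=0$, so that $\CC$ is defined by $R^m\subseteq R^l$. A span is a pair connected by a walk of length $m$, and a join of it is a walk of length $l$ connecting the same pair.

\begin{proposition}\label{prop.reduction}
If $l\geq2$ and $m\geq l+2$, then $\CC(0,l,m,0)$ has an $N$-obstruction for every $N$.
\end{proposition}

\begin{proof}
\emph{The core.} Take the paths
$$y\pth{m-1}a\pth{m}b,\qquad a\pth{1}b,\qquad a\pth{m-1}v,$$
$$y\pth{l-1}u\pth{1}b\pth{l-1}g,\qquad u\pth{l-1}c.$$
Take also a new path $P$ with $m-l-1\geq1$ vertices, the last of which is called $e$. Add edges from both $g$ and $c$ to every vertex of $P$. The indexed vertices are $e$ and the vertices of $u\pth{l-1}c$. The crossed edge is $(c,e)$.

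Call $u$ and the core vertices reachable from it \emph{low}. The longest path from $b$ runs through all of $P$ to $e$, and has length $m-2$. Every path from a low vertex has length at most $m-1$.

\medskip
\emph{The pattern.} Extend the core in $\omega$ stages. At each stage add $s\pth{l}t$ for every pair $(s,t)$ of vertices already present such that $s$ is not low, $(s,t)$ is neither $(y,b)$ nor $(a,b)$, and there is a walk of length $m$ from $s$ to $t$ when a loop at $b$ is allowed.

This preserves acyclicity and does not change reachability between old vertices. Low vertices get no new outgoing edges. By induction on the stages, the only path between two vertices of $a\pth{m-1}v$ is the original one. Indeed, that path is shorter than $m$ and avoids $b$, so nothing is added between any two of its vertices.

A path of length at most $l$ between old vertices that uses a new vertex must be exactly one of the added paths. So the paths of length at most $l$ for the following pairs are those of the core:
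\begin{enumerate}
\item from $a$ to $b$, only the edge $(a,b)$;
\item from $a$ to $v$, none;
\item from $y$ to $b$, only the path of length $l$ through $u$;
\item from $u$ to $e$, only the path of length $l$ ending with the crossed edge.
\end{enumerate}
Let $\G$ be the frame of this pattern. In $\G$, the pairs $(a,v)$ and $(u_i,e_i)$ have no weak join.

\medskip
\emph{$\G$ refutes a formula valid on $\CC$.} Otherwise Lemma~\ref{lem.lift}, with $r=y$, gives points $\bar yR^{m-1}\bar aR^m\bar b$ over $y$, $a$ and $b$. Take a join $\bar a=s_0,s_1,\dots,s_l=\bar b$. By item 1, each of its points lies over $a$ or $b$. If $s_1$ lay over $a$, lifting $a\pth{m-1}v$ from $s_1$ would give a span over $(a,v)$. So $s_1$ lies over $b$, and then so does $s_2$.

Now $(\bar y,s_1)$ is a span. By item 3, a join of it supplies a predecessor $\bar u$ of $s_1$ lying over some $u_i$. From $s_2$, lift the path of length $m-2$ from $b$ to $e_i$. Its endpoint is reached from $\bar u$ in $m$ steps. This is a span over $(u_i,e_i)$, a contradiction.

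\medskip
\emph{$\G$ validates the $N$-variable formulas valid on $\CC$.} Given a valuation of $N$ variables, we may assume that $e_1$ and $e_2$ agree on them. Form $\F$ as follows. Add the edge $(c_1,e_1)$. Add a twin $b^\circ$ of $b$ with the same valuation and outgoing edges, and with further edges to itself and to $b$. Give an edge to $b^\circ$ to every predecessor of $b$, except the $u_i$ with $i\neq1$. Relating each point to its original, and also $e_1$ to $e_2$, gives a bisimulation between the reflexive closures.

To see that $\F\in\CC$, let $sR^mt$ in $\F$. This walk projects to the pattern with a loop at $b$.

Suppose first that $s$ is not a copy of a low vertex. If a path was added for the projected pair, it gives $sR^lt$, because its interior is nonempty and unindexed. Otherwise $s\in\{y,a\}$ and $t\in\{b,b^\circ\}$. In that case use $yR^{l-1}u_1Rt$ or $aRb^\circ R^{l-1}t$.

Suppose next that $s$ is a copy of a low vertex. A walk of length $m$ from $s$ must then pass through $b^\circ$. So $s$ is $b^\circ$ or $u_1$, and $t$ is reachable from $b^\circ$. Every such $t$ is within $l$ steps of $b^\circ$, and the loop gives $b^\circ R^lt$. If $t$ is a copy of a vertex of $P$, then $u_1R^{l-1}c_1Rt$. If not, $t$ is within $l-1$ steps of $b^\circ$, and $u_1Rb^\circ R^{l-1}t$. In all cases $sR^lt$.
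\end{proof}

\begin{theorem}[Classification]\label{thm.ls}
Let $k\leq m$, and suppose that $l,n\geq1$ or $k=n=0$. The following are equivalent.
\begin{enumerate}
\item For some finite $\Phi$, the system $\KS+\Phi$ is sound and strongly complete for $\CC(k,l,m,n)$.
\item For some $N$ and some set $\Phi$ of formulas with at most $N$ variables each, $\KS+\Phi$ is sound and complete for $\CC(k,l,m,n)$.
\item $l+n\leq1$; or $k=0$ and $m\leq l+1$; or $k=m=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). If (3) fails, then Proposition~\ref{prop.confluence} or Proposition~\ref{prop.reduction} applies, so (2) fails.

Assume (3). If $l+n\leq1$, the class is defined by a Horn sentence with conclusion $y\doteq z$, $yRz$ or $zRy$, and Theorem~\ref{thm.horn} applies. In the other two cases we check that the class is closed under reflexive closure, and use Proposition~\ref{prop.robust}.

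Let $k=0$ and $m\leq l+1$. An $R^=$-walk of length $m$ from $y$ to $z$ either is an $R$-walk, in which case $(y,z)$ has a join, or has at most $l$ proper steps, in which case $z$ is the apex of a weak join.

Let $k=m=1$, so that $l,n\geq1$ by hypothesis, and let $xR^=y$ and $xR^=z$. If $x=y$ or $x=z$, then $z$ or $y$, respectively, is the apex of a weak join. Otherwise $(y,z)$ is a span and has a join.
\end{proof}

\section{The related work}\label{sec.related}

As \cite{Fan} points out, $\tri$ also occurs as a version of Humberstone's agreement operator \cite{Humberstone}, where its minimal logic is axiomatized. It is interdefinable with the essence operator $\circ\phi=(\phi\to\Box\phi)$ of Marcos \cite{Marcos} and Steinsvold \cite{Steinsvold}: $\tri\phi$ is equivalent to $\circ\phi\land\circ\neg\phi$, and $\circ\phi$ to $\phi\to\tri\phi$. Insensitivity to loops was observed in \cite{Marcos}, and the canonical relation we use appears in \cite{Steinsvold}.

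Our proofs use the language only through $\bx$. So Theorems~\ref{thm.horn} and~\ref{thm.ls} hold for the logic of essence and accident as well. They can also be read as results on the normal logics $\{\phi\mid\phi^{\boxdot}\in L\}$ studied in connection with the boxdot translation \cite{Jerabek}, which replaces $\Box\psi$ by $\psi\land\Box\psi$. For example, this logic is not finitely axiomatizable when $L=\mathbf{K}+(\Box^2p\to\Box^4p)$.

The closest general result is that of Gilbert and Venturi \cite{GV}. They prove completeness of the translation of any canonical logic, and soundness when the frame class is robust. Theorem~\ref{thm.horn} dispenses with robustness for Horn classes. Theorem~\ref{thm.ls} shows that no other translation of finite axiom sets into finite axiom sets could dispense with it for all Sahlqvist classes. For ordinary noncontingency, Sierra Miranda, Wang and Zenger \cite{SWZ} have recently given labelled sequent calculi for finite sets of path conditions, which are particular Horn conditions. Their calculi refer to the accessibility relation explicitly, so they address a different question from finite Hilbert axiomatizability.

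Horn closures of trees, and the classification of Horn theories by their effect on trees and lines, come from the work on modal satisfiability by Hemaspaandra and Schnoor \cite{HS} and by Michaliszyn, Otop and Kiero\'nski \cite{MOK}. Our passage to subsequences is the usual argument for Dickson's lemma. The crossed edge of Section~\ref{sec.ls} adapts the pigeonhole argument on complete irreflexive graphs familiar from Hughes's logic \cite{Hughes}. The use of obstructions to rule out finite-variable axiomatizations is standard; see Kikot \cite{Kikot} for a dichotomy of this kind for the necessity operator.

\section{Conclusion and future work}\label{sec.conclu}

We have shown that the logic of strong noncontingency is finitely and strongly axiomatizable over every class defined by finitely many universal Horn sentences, whether or not the class is robust. For the Lemmon--Scott conditions with $l,n\geq1$, and for the conditions $R^m\subseteq R^l$, we have determined exactly when a finite axiomatization exists.

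Two questions remain. First, our proof of Proposition~\ref{prop.basis} is by contradiction, and we do not know how large the basis must be in terms of $\Sigma$. Second, Theorems~\ref{thm.horn} and~\ref{thm.ls} leave out one family of Lemmon--Scott conditions, up to symmetry: those with $n=0$, $k\geq1$ and $l\geq2$. There a path added as a join can create new spans through both of their legs, and neither of our constructions controls this. We leave the classification of that family open.

\begin{thebibliography}{99}

\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{Fan} J.~Fan. Logics of strong noncontingency. arXiv preprint, May 2015.

\bibitem{Fan19} J.~Fan. Strong noncontingency: on the modal logics of an operator expressively weaker than necessity. \emph{Notre Dame Journal of Formal Logic}, 60(3):407--435, 2019.

\bibitem{GV} D.~R.~Gilbert and G.~Venturi. Reflexive-insensitive modal logics. \emph{The Review of Symbolic Logic}, 9(1), 2016. arXiv:1507.06113.

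\bibitem{HS} E.~Hemaspaandra and H.~Schnoor. On the complexity of elementary modal logics. In \emph{Proceedings of STACS}, 2008. arXiv:0802.1884.

\bibitem{Hintikka} J.~Hintikka. \emph{The Semantics of Questions and the Questions of Semantics}. North-Holland, 1976.

\bibitem{Hughes} G.~E.~Hughes. Every world can see a reflexive world. \emph{Studia Logica}, 49:175--181, 1990.

\bibitem{Humberstone} L.~Humberstone. The modal logic of agreement and noncontingency. \emph{Notre Dame Journal of Formal Logic}, 43(2):95--127, 2002.

\bibitem{Jerabek} E.~Je\v{r}\'abek. Cluster expansion and the boxdot conjecture. arXiv:1308.0994, 2013.

\bibitem{Kikot} S.~Kikot. A dichotomy for some elementarily generated modal logics. arXiv:1406.5700, 2014.

\bibitem{Marcos} J.~Marcos. Logics of essence and accident. \emph{Bulletin of the Section of Logic}, 34(1):43--56, 2005.

\bibitem{MOK} J.~Michaliszyn, J.~Otop and E.~Kiero\'nski. On the decidability of elementary modal logics. \emph{ACM Transactions on Computational Logic}, 17(1), Article 2, 2015.

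\bibitem{SWZ} B.~Sierra Miranda, Y.~Wang and L.~Zenger. Proof theory for non-contingency logic. arXiv:2609.38975, 2026.

\bibitem{Steinsvold} C.~Steinsvold. Completeness for various logics of essence and accident. \emph{Bulletin of the Section of Logic}, 37(2), 2008.

\end{thebibliography}

\end{document}
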